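# ALMOST STEEPEST DESCENT AND ERROR BOUNDS FOR CONVEX FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the existence theorem for convex gradient flows holds in every Banach space, up to an arbitrarily small loss. From any point of finite slope, a lower semicontinuous convex function can be lowered to any level above its infimum along a Lipschitz curve whose rate of descent is, at every instant, at least $1-\varepsilon$ times the strong slope. No compactness, reflexivity or continuity is assumed. The key fact is that any two points of the domain of a subdifferential are joined, within that domain, by an almost straight curve carrying bounded subgradients. Both results have versions for maximal monotone operators on reflexive spaces. We deduce an identity form of the convex error bound and, in uniformly smooth spaces, the existence of exact flows after a small perturbation. A counterexample shows that finiteness of the initial slope cannot be dropped.

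**Mathematics Subject Classification.** 49J52, 47H05, 34G25, 90C25.

**Keywords and phrases.** Strong slope, error bounds, steepest descent, monotone operators, variational principle.

## 1. INTRODUCTION

Let $X$ be a real Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and $|\nabla f|$ be its strong slope in the sense of De Giorgi, Marino and Tosques [7]. For $\alpha\in\mathbb R$, denote by $\sigma_\alpha(f)$ the best constant $\sigma\ge0$ in the global error bound
$$f(x)-\alpha\ge\sigma\, d(x,[f\le\alpha])\quad\text{whenever }\alpha<f(x)<+\infty,$$
with $\sigma_\alpha(f):=0$ if $[f\le\alpha]$ is empty. Azé and Corvellec [2] (Th. 3.1, Prop. 3.2) proved that
$$\sigma_\alpha(f)=\inf_{[f>\alpha]}|\nabla f|,\tag{1}$$
and that the least slope on a nonempty level set is a nondecreasing function of the level.

In a Hilbert space, both facts are explained by the gradient flow of Kōmura [13] and Brézis [3]. Its trajectories descend at a rate equal to the slope, and the slope does not increase along them. The proofs in [2] use only Ekeland's principle [10], and work in all Banach spaces. We ask whether there are curves behind these results in that generality too.

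The existence theorems for descent curves known to us rely on compactness, or on a Hilbert-like geometry; see [1, 5, 7, 9, 16], and [19] for a recent variational approach. For $C^1$ functions, the pseudo-gradient fields of Palais [17] are a substitute. For a nonsmooth function, the variational principle gives polygons with good vertices, but the slope can be infinite between two vertices, and nothing forces finer polygons to converge.

For $\varepsilon\in\,]0,1[$, call a Lipschitz curve $u:[0,b]\to\operatorname{dom}f$ *$\varepsilon$-steepest* if $f\circ u$ is Lipschitz and if, at **every** $t\in[0,b[$, the right derivatives $u'_+(t)\neq0$ and $(f\circ u)'_+(t)$ exist and satisfy
$$-(f\circ u)'_+(t)\ \ge\ (1-\varepsilon)\,|\nabla f|(u(t))\,\|u'_+(t)\|.\tag{2}$$
Our main result, Theorem 4.1, provides such a curve from any point of finite slope to any lower level $\alpha$ such that $\alpha>\inf f$ or $\sigma_\alpha(f)>0$. Along it the slope is nonincreasing up to a factor $1+\varepsilon$.

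Section 2 contains the basic construction, which joins two points of the domain of a subdifferential, or of a maximal monotone operator on a reflexive space. Section 3 derives the descent theorem for these operators. Section 4 treats convex functions and their $C^1$ perturbations. For convex $f$ and the levels just described, it shows that $f(x)-\alpha$ *equals* the distance to $[f\le\alpha]$ in the metric $|\nabla f|\,ds$.

In Section 5 the space is uniformly smooth, and we obtain exact flows after a small perturbation. In Section 6 we exhibit a point of $\operatorname{dom}f$, of infinite slope, from which no $\varepsilon$-steepest curve starts when $\varepsilon$ is small. We make no claim of uniqueness or of continuous dependence on the initial point.

We write $[f>\alpha]:=\{x:\alpha<f(x)<+\infty\}$, and use $\|\cdot\|$ for the norms of $X$ and $X^*$. The slope is $|\nabla f|(x):=\limsup_{y\to x}(f(x)-f(y))^+/\|x-y\|$ on $\operatorname{dom}f$, and $+\infty$ elsewhere. For convex $f$ and $x\in\operatorname{dom}f$, we have [2] (Prop. 3.1):
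$$|\nabla f|(x)=\sup_{y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|}=d(0,\partial f(x)).\tag{3}$$

## 2. CURVES IN THE DOMAIN OF A MONOTONE OPERATOR

We begin by isolating the properties of a subdifferential that will be used.

**Definition 2.1.** A nonempty set $A\subset X\times X^*$ is *admissible* if:

- (P1) $A$ is monotone and norm closed;
- (P2) whenever $h:X\to\mathbb R$ is convex and Lipschitz, and $h(y)+\langle a^*,y\rangle\to+\infty$ as $\|y\|\to\infty$ for some $a^*$ in the convex hull of the range of $A$, then for every $\kappa>0$ there are $(y,y^*)\in A$ and $z^*\in\partial h(y)$ with $\|y^*+z^*\|\le\kappa$.

Admissibility is preserved by translations and positive dilations in either variable. If $A$ is monotone and $(a,a^*)=\sum\lambda_i(x_i,\xi_i)$ is a convex combination of its elements, averaging the monotonicity inequalities gives
$$\langle y^*-a^*,y-a\rangle\ge-\sum_{i<j}\lambda_i\lambda_j\langle\xi_i-\xi_j,x_i-x_j\rangle\quad\text{for all }(y,y^*)\in A.\tag{4}$$

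**Proposition 2.1.** *The subdifferential of a proper, convex, lower semicontinuous function on a Banach space is admissible. So is every maximal monotone operator on a reflexive space.*

*Proof.* Property (P1) is standard. Let $h$ and $a^*$ be as in (P2). If $A=\partial f$, then $f$ has an affine minorant with linear part $a^*$, so $f+h$ is bounded below. By Ekeland's principle it has subgradients of arbitrarily small norm, and $\partial(f+h)=\partial f+\partial h$.

In the second case we use two results of Rockafellar [20] (Th. 1, Prop. 2). First, $A+\partial h$ is maximal monotone, since $\partial h$ is everywhere defined. Second, a maximal monotone operator on a reflexive space has a zero if, for some $a$, all its elements $(y,w^*)$ with $\|y\|$ large satisfy $\langle w^*,y-a\rangle\ge0$. Choose $a$ with $(a,a^*)\in\operatorname{conv}A$. By (4), there is a constant $C$ such that, for $(y,y^*)\in A$ and $z^*\in\partial h(y)$,
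$$\langle y^*+z^*,y-a\rangle\ge\langle a^*,y-a\rangle+h(y)-h(a)-C.$$
The right-hand side is positive for $\|y\|$ large. □

By a *step function* on $[0,b[$ we mean one that is constant on each interval $[t_i,t_{i+1}[$ of a finite partition.

**Definition 2.2.** An *$A$-curve* on $[0,b]$ is a pair $(u,\xi)$, where $u(t)=u(0)+\int_0^tv$, the maps $v:[0,b[\,\to X$ and $\xi:[0,b[\,\to X^*$ are uniform limits of step functions, and $(u(t),\xi(t))\in A$ for every $t\in[0,b[$.

The maps $v$ and $\xi$ are then bounded and right continuous, have left limits, and are continuous outside a countable set. In particular $u'_+=v$. We set $\xi(b):=\xi(b-)$, so that $(u(b),\xi(b))\in A$ by (P1).

**Definition 2.3.** A *link* from $x_0$ to $x_1\ne x_0$ is a pair of elements $(x_0,\xi_0)$, $(x_1,\xi_1)$ of $A$. Its *chord* is $z:=x_1-x_0$, its *covectors* are $\xi_0$ and $\xi_1$, and its *jump* is $\|\xi_1-\xi_0\|$. It is *$\delta$-flat* if $\langle\xi_1-\xi_0,z\rangle\le\delta\|z\|$.

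For $\theta\in\,]0,1[$, a *$\theta$-subdivision* of the link consists of times $0=t_0<\dots<t_n=1$ and links from $y_i$ to $y_{i+1}$, where $y_0=x_0$, $y_n=x_1$ and
$$\Big\|\frac{y_{i+1}-y_i}{t_{i+1}-t_i}-z\Big\|\le\theta\|z\|.$$
Consecutive links need not have the same covector at their common point.

In the rest of this section $A$ is admissible. We first show that a very flat link can be cut into links with small jumps.

**Proposition 2.2.** *Let $\theta\in\,]0,1[$, $\eta>0$, $n\ge1$ be an integer, and $\delta\le\theta\eta/(2n)$. A $\delta$-flat link has a $\theta$-subdivision with times $i/n$, whose covectors lie within $\eta$ of the segment $[\xi_0,\xi_1]$, and whose jumps are at most $\|\xi_1-\xi_0\|/n+2\eta$.*

*Proof.* For $s=i/n$ with $0<i<n$, set $(x_s,\xi_s):=(1-s)(x_0,\xi_0)+s(x_1,\xi_1)$. Apply (P2) with $h:=\frac{2\eta}3\|\cdot-x_s\|-\xi_s$, $a^*:=\xi_s$ and $\kappa:=\eta/3$. We get $(y_i,\zeta_i)\in A$ with
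$$\|\zeta_i-\xi_s\|\le\eta,\qquad\langle\zeta_i-\xi_s,y_i-x_s\rangle\le-\tfrac\eta3\|y_i-x_s\|.$$
By (4), the pairing is at least $-\delta\|z\|/4$. Hence $\|y_i-x_s\|\le\theta\|z\|/(2n)$. These elements, together with the two given ones, form the subdivision. □

The converse operation is the main step. What matters is that the bound on the covectors does not depend on $\delta$.

**Proposition 2.3.** *Let $\theta\in\,]0,1[$ and $\eta,\delta>0$. A link with jump at most $\eta$ has a $\theta$-subdivision into $\delta$-flat links, whose covectors lie within $24\eta/\theta$ of $\xi_1$.*

*Proof.* After translating and dilating, we may assume that $(x_1,\xi_1)=(0,0)$, $\|x_0\|=1$ and $\eta=1$. Choose $\ell\in X^*$ with $\|\ell\|=\ell(x_0)=1$, and set
$$N(y):=\|y-\ell(y)x_0\|,\qquad Q:=N-\theta\ell,\qquad K:=[Q\le0].$$
The functions $N$ and $Q$ are sublinear, with Lipschitz constants at most $2$ and $3$. We have $\|\cdot\|\le|\ell|+N$, and $0\le\ell\le\|\cdot\|\le2\ell$ on the cone $K$.

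Fix an integer $n\ge\max\{2,6/\delta\}$, and put $\kappa:=1/n$, $\sigma_k:=2-2k\kappa$ and $M:=5/\theta$. For $0\le k\le n-1$, we construct $(y_k,\zeta_k)\in A$ and $\mu_k\in\partial N(y_k)$ such that, with $\omega_k:=\zeta_k+M\mu_k$:

- (a) $N(y_k)\le\frac\theta2\ell(y_k)$ and $\|\zeta_k\|\le24/\theta$;
- (b) $\omega_k\le(\sigma_k+2\kappa)\ell$ on $K$;
- (c) if $k\ge1$, then $z_k:=y_{k-1}-y_k\in K$ and $\langle\omega_k,z_k\rangle\ge(\sigma_k-2\kappa)\ell(z_k)$.

Start with $(y_0,\zeta_0):=(x_0,\xi_0)$ and $\mu_0:=0$, and stop early if some $y_k$ is $0$. Given $y_{k-1}\ne0$, consider
$$h(y):=MN(y)-\sigma_k\ell(y)+M\,Q(y_{k-1}-y)^+.$$
Up to an additive constant, $h\ge MN-\sigma_k\ell+5\ell^+$, so $h$ is coercive. By (P2) with $a^*=0$, there are $(y_k,\zeta_k)\in A$, $\mu_k\in\partial N(y_k)$, $q\in\partial Q(z_k)$ and $\lambda\in[0,M]$ with
$$\|\omega_k-\sigma_k\ell-\lambda q\|\le\kappa.\tag{5}$$
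Here $\lambda=0$ if $Q(z_k)<0$, and $\lambda=M$ if $Q(z_k)>0$.

Set $D:=\frac\theta2\ell(y_{k-1})+Q(z_k)^+>0$. Since $\langle q,y_k\rangle\le Q(y_{k-1})-Q(z_k)$, property (a) at rank $k-1$ gives $\lambda\langle q,y_k\rangle\le-\lambda D$. Monotonicity gives $\langle\zeta_k,y_k\rangle\ge0$. Testing (5) on $y_k$, we obtain
$$(M-\kappa)N(y_k)+\lambda D\le\sigma_k\ell(y_k)+\kappa|\ell(y_k)|.$$
As $\kappa<\sigma_k$, this forces $\ell(y_k)\ge0$, and then
$$\tfrac4\theta N(y_k)+\lambda D\le2\ell(y_k).$$
The first part of (a) follows. Moreover,
$$\ell(y_k)=\ell(y_{k-1})-\ell(z_k)\le\ell(y_{k-1})+Q(z_k)^+/\theta\le2D/\theta,$$
so that $\lambda\le4/\theta<M$. Thus $z_k\in K$ and $\lambda Q(z_k)=0$. Now (5) gives (b), because $q\le Q$, and (c), because $\langle q,z_k\rangle=Q(z_k)$. It also gives $\|\zeta_k\|\le2M+2+3\lambda\le24/\theta$. This completes the induction.

By the monotonicity of $\partial N$, (b) and (c),
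$$\langle\zeta_{k-1}-\zeta_k,z_k\rangle\le\langle\omega_{k-1}-\omega_k,z_k\rangle\le6\kappa\,\ell(z_k)\le\delta\|z_k\|.$$
If $0$ has not been reached, append $(y_n,\zeta_n):=(0,0)$. Then $z_n:=y_{n-1}\in K$, and (b) yields
$$\langle\zeta_{n-1},z_n\rangle\le\langle\omega_{n-1},z_n\rangle\le4\kappa\,\ell(z_n)\le\delta\|z_n\|.$$
Finally, take $t_k:=1-\ell(y_k)$, and discard the steps with $z_k=0$. Each remaining step has duration $\ell(z_k)>0$. Its velocity differs from the chord $-x_0$ by a vector of norm $N(z_k)/\ell(z_k)\le\theta$. □

Alternating the two operations produces a curve.

**Theorem 2.1.** *Let $A$ be admissible, $(x_0,\xi_0),(x_1,\xi_1)\in A$, $\theta\in\,]0,1[$, and $\eta>0$ with $\|\xi_1-\xi_0\|\le\eta$. There is an $A$-curve $(u,\xi)$ on $[0,1]$ such that $u(0)=x_0$, $u(1)=x_1$ and, for every $t\in[0,1[$,*
$$\|u'_+(t)-(x_1-x_0)\|\le\theta\|x_1-x_0\|,\qquad\|\xi(t)-\xi_1\|\le400\,\eta/\theta.$$

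*Proof.* We may assume that $x_0\ne x_1$. Put $\theta_j:=2^{-j-3}\theta$ and $\eta_j:=4^{-j}\eta$. Choose integers $n_j\ge2$ with $48\eta_j/(\theta_jn_j)\le\eta_{j+1}/3$.

Generation $0$ consists of the given link. Suppose that the links of generation $j$ have jumps at most $\eta_j$. Apply Proposition 2.3 to each of them, with $\theta_j$ and $\delta:=\theta_j\eta_{j+1}/(6n_j)$. The resulting links have jumps at most $48\eta_j/\theta_j$. Apply Proposition 2.2 to these, with $\theta_j$, $\eta_{j+1}/3$ and $n_j$. This gives generation $j+1$, whose jumps are at most $\eta_{j+1}$.

Rescale the times of each subdivision to the interval of its parent link. Generation $j$ then partitions $[0,1[$ with mesh at most $2^{-j}$. Let $v^j(t)$ and $\xi^j(t)$ be the velocity and the terminal covector of the link whose interval contains $t$. By construction,
$$\|v^{j+1}-v^j\|\le\big((1+\theta_j)^2-1\big)\|v^j\|,\qquad\|\xi^{j+1}-\xi^j\|\le25\,\eta_j/\theta_j=200\cdot2^{-j}\eta/\theta.$$
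Since $\prod_j(1+\theta_j)^2\le e^{\theta/2}\le1+\theta$, both sequences converge uniformly, and their limits $v$ and $\xi$ satisfy the required bounds.

The polygons $u^j(t):=x_0+\int_0^tv^j$ end at $x_1$, and converge uniformly to $u(t):=x_0+\int_0^tv$. If $t^j$ is the right end of the interval of generation $j$ containing $t$, then $(u^j(t^j),\xi^j(t))\in A$. As $A$ is closed, $(u(t),\xi(t))\in A$. □

**Remark 2.1.** (a) In particular, $\operatorname{dom}\partial f$ is always a length space. Its pathwise connectedness is due to Veselý [21]. In Hilbert spaces, Lipschitz curves in the graph come from Minty's parametrization [14]. The Brøndsted–Rockafellar theorem [4], whose argument underlies Proposition 2.2, already gives approximate midpoints in $\operatorname{dom}\partial f$, and hence coherence in the sense of [2]. This does not give curves, because $\operatorname{dom}\partial f$ need not be complete. The iteration in Proposition 2.3 is a catching-up scheme in the sense of Moreau [15], run in the dual space.

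(b) The order $1/\theta$ is optimal, even in the Euclidean plane. Take $f(a,b):=\max\{a^2-b/(2\theta),\,2|a|-1\}$, which has subgradients $(\pm2,0)$ at $(\pm1,0)$. A curve between these points with velocity within $2\theta$ of $(2,0)$ passes through a point $(0,b)$ with $|b|\le\theta$. The only subgradient there is $(0,-1/(2\theta))$.

## 3. ALMOST STEEPEST DESCENT

**Theorem 3.1.** *Let $A$ be admissible, $(x,x^*)\in A$, $\varepsilon\in\,]0,1[$ and $T,\gamma>0$. There are $b\in[0,T]$, an $A$-curve $(u,\xi)$ on $[0,b]$ with $u(0)=x$, and a nonincreasing step function $s$ with values in $]\gamma,\|x^*\|]$, such that for every $t\in[0,b[$,*
$$\big|\,\|u'_+(t)\|-1\big|\le\varepsilon,\qquad\|\xi(t)\|\le(1+\varepsilon)s(t),\qquad-\langle\xi(t),u'_+(t)\rangle\ge(1-\varepsilon)s(t).\tag{6}$$
*Moreover, either $b=T$, or $A(u(b))$ contains an element of norm at most $\gamma$.*

*Proof.* Let $\theta\in\,]0,1[$ be small. Put $n:=\lceil\theta^{-2}\rceil$, $\delta:=\theta^3/(6n)$ and $s_k:=(1-\delta)^k\|x^*\|$. Starting from $(x_0,\xi_0):=(x,x^*)$, we construct elements $(x_k,\xi_k)\in A$. We stop as soon as $s_k\le\gamma$, or the polygon $x_0,\dots,x_k$ has length at least $T$.

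Assume that $\|\xi_k\|\le s_k$. Apply (P2) with $a^*:=\xi_k$, $\kappa:=\delta s_k$ and
$$h(y):=(1-2\delta)s_k\|y-x_k\|+s_k\big(\|y-x_k\|-T\big)^+.$$
We get $(x_{k+1},\xi_{k+1})\in A$ with $\|\xi_{k+1}+\lambda\mu\|\le\delta s_k$. Here $\mu$ is a subgradient of the norm at $z:=x_{k+1}-x_k$, and $\lambda\ge(1-2\delta)s_k$, with equality if $\|z\|<T$. In that case $\|\xi_{k+1}\|\le s_{k+1}$, as the induction requires. Otherwise the process stops.

Suppose that $z\ne0$, and let $e:=z/\|z\|$. By monotonicity,
$$(1-3\delta)s_k\le\lambda-\delta s_k\le-\langle\xi_{k+1},e\rangle\le-\langle\xi_k,e\rangle\le s_k.$$
Hence the link from $x_k$ to $x_{k+1}$ is $3\delta s_k$-flat, and
$$\|\zeta\|\le(1+2\delta)s_k,\qquad-\langle\zeta,e\rangle\ge(1-3\delta)s_k\qquad\text{for all }\zeta\in[\xi_k,\xi_{k+1}].\tag{7}$$
In particular its jump is at most $3s_k$.

Proposition 2.2, with $\eta:=\theta^2s_k$, cuts this link into links with jumps at most $5\theta^2s_k$. Apply Theorem 2.1 to each of them, concatenate, and rescale the time to $[0,\|z\|]$. We obtain an $A$-curve from $x_k$ to $x_{k+1}$ with
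$$\|u'_+(t)-e\|\le3\theta,\qquad d\big(\xi(t),[\xi_k,\xi_{k+1}]\big)\le2001\,\theta s_k.$$
By (7), it satisfies (6) with $s(t):=s_k$, if $\theta$ is small enough in terms of $\varepsilon$ alone. It remains to concatenate these finitely many curves, and to cut the result at time $T$ if necessary. □

**Remark 3.1.** Approximate minimization of $f+\sigma\|\cdot-x\|$ is also the device of [2] (Prop. 3.2). Ekeland's principle replaces exact minimization in the discrete scheme of Muratori and Savaré [16], who prove convergence when a flow in the sense of evolution variational inequalities exists. Here no limit of discrete flows is taken: one polygon is fixed, and its sides are replaced by curves.

## 4. THE CONVEX CASE AND ERROR BOUNDS

Let $f$ be proper, convex and lower semicontinuous, and let $(u,\xi)$ be a $\partial f$-curve. For $t<t'$,
$$\langle\xi(t),u(t')-u(t)\rangle\le f(u(t'))-f(u(t))\le\langle\xi(t'),u(t')-u(t)\rangle.$$
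Thus $f\circ u$ is Lipschitz, and $(f\circ u)'_+=\langle\xi,u'_+\rangle$ everywhere. We come to the main result.

**Theorem 4.1.** *Let $X$ be a Banach space, $f$ be proper, convex and lower semicontinuous, and $\alpha\in\mathbb R$ satisfy*
$$\alpha>\inf\nolimits_Xf\qquad\text{or}\qquad\sigma_\alpha(f)>0.\tag{8}$$
*Let $x\in[f>\alpha]$ have finite slope, and $\varepsilon\in\,]0,1[$. There is a $\partial f$-curve $(u,\xi)$ on some interval $[0,b]$ such that $u$ is $\varepsilon$-steepest, $u(0)=x$, $f(u(b))=\alpha$, and*
$$|\nabla f|(u(t'))\le\|\xi(t')\|\le(1+\varepsilon)|\nabla f|(u(t))\qquad\text{for }0\le t\le t'<b.\tag{9}$$

*Proof.* There is $c>0$ such that $|\nabla f|(y)\ge c/(1+\|y-x\|)$ on $[f>\alpha]$. In the first case of (8), this follows by testing (3) on a fixed point where $f<\alpha$. In the second case it follows from (1). Choose $T$, then $\gamma$, with
$$\frac c2\int_0^T\frac{dt}{1+2t}>f(x)-\alpha,\qquad0<\gamma<\frac c{1+2T}.$$
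Apply Theorem 3.1 to $\partial f$, with a small $\varepsilon'\le1/3$. Then
$$(1-\varepsilon')s\le-(f\circ u)'_+\le|\nabla f|(u)\,\|u'_+\|\le\|\xi\|\,\|u'_+\|\le(1+\varepsilon')^2s.$$
Since $s$ is nonincreasing, (2) and (9) follow for $\varepsilon'$ small. We also get $-(f\circ u)'_+\ge\frac12|\nabla f|(u)$ and $\|u(t)-x\|\le2t$.

If $f(u(b))>\alpha$, the whole curve lies in $[f>\alpha]$. The choice of $T$ then excludes $b=T$, and the choice of $\gamma$ excludes the other alternative of Theorem 3.1. So the curve reaches the level $\alpha$, and we stop it there. □

**Remark 4.1.** (a) If $\sigma_\alpha(f)>0$, the curve has length at most $(f(x)-\alpha)/((1-\varepsilon)\sigma_\alpha(f))$. So a single curve realizes, up to $\varepsilon$, both results of [2] recalled in the introduction.

(b) One cannot take $\varepsilon=0$. If $f\in X^*$ and (2) holds with $\varepsilon=0$ on $[0,b[$, $b>0$, then $f$ attains its norm in the direction $u(0)-u(b)$. Not every functional on $\ell_1$ attains its norm.

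For a lower semicontinuous weight $\rho:X\to[0,+\infty]$, let $d_\rho(x,S)$ be the infimum of $\int_\Gamma\rho\,ds$ over the rectifiable curves $\Gamma$ from $x$ to $S$. The slope of $f$ is such a weight, and it turns the error bound into an identity.

**Theorem 4.2.** *Let $X$, $f$ and $\alpha$ be as in Theorem 4.1. For every $x\in[f>\alpha]$, of finite slope or not,*
$$f(x)-\alpha=d_{|\nabla f|}(x,[f\le\alpha]).$$

*Proof.* The variation of $f$ along a rectifiable curve is at most the integral of its slope, by (3) and [1] (Th. 1.2.5). This gives "$\le$". If $x$ has finite slope, Theorem 4.1 gives "$\ge$".

In general, the numbers $m_k:=\inf(f+2^k\|\cdot-x\|)$ are finite for large $k$, and increase to $f(x)$. By Ekeland's principle, there are points $x_k$ such that, with $r_k:=\|x_k-x\|$,
$$f(x_k)+2^kr_k\le m_k+2^{-k},\qquad|\nabla f|(x_k)\le2^k+1.$$
Since $m_{k-1}\le f(x_k)+2^{k-1}r_k$, we have $2^{k-1}r_k\le m_k-m_{k-1}+2^{-k}$. Hence $\sum2^kr_k<+\infty$ and $f(x_k)\to f(x)$.

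Theorem 2.1, with $\theta=1/2$, joins $x_{k+1}$ to $x_k$ by a curve of length at most $2(r_k+r_{k+1})$, on which the slope is $O(2^k)$. Concatenating these curves for $k\ge j$ gives a rectifiable curve from $x$ to $x_j$. The integral of the slope along it tends to $0$ as $j\to\infty$. We conclude by applying the finite slope case at $x_j$. □

For convex functions, the characterization of [2] (Th. 2.1) therefore extends from constants to all lower semicontinuous weights.

**Corollary 4.1.** *Let $f$ be proper, convex and lower semicontinuous, $\alpha\in\mathbb R$ with $\alpha\ge\inf f$, and $\rho:X\to[0,+\infty]$ be lower semicontinuous. Then $\rho\le|\nabla f|$ on $[f>\alpha]$ if and only if*
$$f(x)-\gamma\ge d_\rho(x,[f\le\gamma])\quad\text{for all }\gamma>\alpha\text{ and }x\in[f>\gamma].$$

*Proof.* For the direct implication, apply Theorem 4.2 at the level $\gamma$, stopping each curve when it first meets $[f\le\gamma]$.

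Conversely, let $x\in[f>\alpha]$ and $0<c<\rho(x)$. Then $\rho>c$ on a ball of some radius $r$ about $x$, so $d_\rho(x,S)\ge c\min\{r,d(x,S)\}$ for every $S$. Taking $\gamma>\alpha$ with $0<f(x)-\gamma<cr$, we get $f(x)-\gamma\ge c\,d(x,[f\le\gamma])$. By (3), $|\nabla f|(x)\ge c$. □

The descent theorem also covers smooth, possibly nonconvex, perturbations.

**Theorem 4.3.** *Let $f=\varphi+g$, with $\varphi$ proper, convex and lower semicontinuous, and $g\in C^1(X)$. Let $x\in[f>\alpha]$ have finite slope, and assume that $|\nabla f|\ge\sigma>0$ on $S:=\{y:\alpha<f(y)\le f(x)\}$. For every $\varepsilon\in\,]0,1[$, there is an $\varepsilon$-steepest curve from $x$ to $[f=\alpha]$.*

*Proof.* Note that $|\nabla f|(y)=d(0,\partial\varphi(y)+Dg(y))$. Put $y_0:=x$, $T:=2(f(x)-\alpha)/\sigma$ and $\gamma:=\sigma/2$. Given $y_j\in S$ of finite slope, apply Theorem 3.1 at $y_j$ to $\partial\varphi+Dg(y_j)$, with a small $\varepsilon'$. Follow the curve as long as $f(u)>\alpha$ and $\|Dg(u)-Dg(y_j)\|<\varepsilon'\sigma$.

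At such a time, if $u\in S$, then $\sigma\le(1+\varepsilon')s+\varepsilon'\sigma$, so $\sigma\le2s$. By (6),
$$\sigma\le|\nabla f|(u)\le(1+3\varepsilon')s,\qquad-(f\circ u)'_+\ge(1-4\varepsilon')s.$$
For $\varepsilon'$ small, (2) holds and $f\circ u$ decreases at rate at least $\sigma/2$. In particular $f\circ u$ never exceeds $f(x)$.

Neither alternative of Theorem 3.1 is compatible with both strict inequalities holding on all of $[0,b]$. So we arrive either at the level $\alpha$, or at a point $y_{j+1}\in S$ of finite slope with $\|Dg(y_{j+1})-Dg(y_j)\|=\varepsilon'\sigma$. The total time is at most $T$, so an infinite sequence $(y_j)$ would converge, contradicting the continuity of $Dg$. Hence the level $\alpha$ is reached after finitely many steps. □

## 5. EXACT FLOWS AFTER A PERTURBATION

In this section $X$ is uniformly smooth, for instance $L^p$ with $1<p<\infty$, and $J:X\to X^*$ is its duality mapping. Since $X^*$ is uniformly convex,
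$$\sup\big\{\|\zeta-Je\|:\ \|e\|=1,\ \|\zeta\|\le1+\varepsilon,\ \langle\zeta,e\rangle\ge1-\varepsilon\big\}\to0\quad\text{as }\varepsilon\to0.\tag{10}$$
The first result says that the Cauchy problem for $J(u')+A(u)\ni h$ becomes solvable after a uniformly small change of $h$.

**Theorem 5.1.** *Let $X$ be uniformly smooth, $A$ be maximal monotone, $x\in\operatorname{dom}A$, $h\in C([0,T];X^*)$ and $\eta>0$. There is an $A$-curve $(u,\xi)$ on $[0,T]$ with $u(0)=x$ and*
$$\|J(u'_+(t))+\xi(t)-h(t)\|\le\eta\quad\text{for every }t\in[0,T[.$$

*Proof.* The space is reflexive, so $A$ is admissible. Approximate $h$ by a step function, and treat its intervals in turn, translating $A$ on each. This reduces the proof to $h=0$.

Take $x^*\in A(x)$, which we may assume nonzero. Apply Theorem 3.1 with horizon $T\|x^*\|$, with $\gamma:=\eta$, and with $\varepsilon$ small. By (6) and (10), $\|sJ(u'_+)+\xi\|\le\eta$. Change time piecewise affinely, so that the velocity is multiplied by $s$. If the horizon was reached, the new curve lasts at least $T$. Otherwise, extend it by a constant curve with a covector of norm at most $\eta$. □

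Ekeland's principle yields a point that minimizes $f$ plus a small multiple of the distance to that point. Here is the corresponding statement for curves.

**Theorem 5.2.** *Let $X$ be uniformly smooth, $f,\alpha,x$ be as in Theorem 4.1, and $\eta>0$. There is a Lipschitz curve $u$ from $x$ to $[f=\alpha]$, with image $\Gamma$, which is an exact steepest descent curve of $F:=f+\eta\,d(\cdot,\Gamma)$. That is, for all but countably many $t$,*
$$-(F\circ u)'(t)=|\nabla F|(u(t))\,\|u'(t)\|>0.$$

*Proof.* Take $(u,\xi)$ from Theorem 4.1. Let $t\in\,]0,b[$ be a point of continuity of $u'_+$ and $\xi$. Put
$$e:=u'(t)/\|u'(t)\|,\qquad c:=-\langle\xi(t),e\rangle>0,\qquad\nu:=-\xi(t)-cJe.$$
By (2) and (9), $\|\xi(t)\|\le\frac{1+\varepsilon}{1-\varepsilon}c$ and $c\le2|\nabla f|(x)$. So (10) gives $\|\nu\|\le\eta$ if $\varepsilon$ is small, independently of $t$. As $\langle\nu,e\rangle=0$, we have $\langle\nu,z\rangle\le\eta\,d(z,\mathbb Re)$ for all $z$.

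The curve is injective, since $f\circ u$ strictly decreases, and it has a nonzero derivative at $t$. Therefore $d(u(t)+z,\Gamma)\ge d(z,\mathbb Re)-o(\|z\|)$, and
$$F(u(t)+z)-F(u(t))\ge\langle\xi(t)+\nu,z\rangle-o(\|z\|)\ge-c\|z\|-o(\|z\|).$$
Thus $|\nabla F|(u(t))\le c$. Since $-(F\circ u)'(t)=c\|u'(t)\|$, equality holds. □

**Remark 5.1.** In the opposite direction, Domínguez Corella [8] derives Ekeland-type principles from the existence of steepest descent curves.

## 6. INITIAL POINTS OF INFINITE SLOPE

In a Hilbert space the gradient flow starts from every point of $\operatorname{dom}f$. Theorem 4.2 also needs no assumption on the initial slope. We show that Theorem 4.1 does.

Let $E$ be $\mathbb R^3$ with the norm $\big((a^4+b^4)^{1/2}+c^2\big)^{1/2}$ and its canonical basis $e_1,e_2,e_3$. Set $H:=\ell_2(\mathbb N)$, where $0\in\mathbb N$, and
$$Y:=\ell_2(\mathbb N;E),\qquad X:=\mathbb R\oplus_2Y.$$
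The space $X$ is isomorphic to $\ell_2$, and is uniformly convex and uniformly smooth [6]. For $w\in H$ and $e\in E$, write $we:=(w_ke)_k\in Y$. The subspace $He_1+He_3$ is a Hilbert space, and we identify $He_1$ with $H$.

Let $B:=\{w\in H:\|w\|\le1,\ w_0=0\}$, and denote by $P_C$ the nearest point map onto a closed convex set $C\subset Y$.

**Proposition 6.1.** *There are bounded closed convex sets $C_1,\dots,C_p\subset Y$, each meeting the unit ball, with $C_p=2B$, such that $\Phi:=\frac12P_{C_p}\circ\dots\circ P_{C_1}$ has the following property. No sequence $(w^n)$ in $B$ satisfies $\|w^n-\Phi(w^{n+1})\|\le1/10$ for all $n$.*

*Proof.* Let $\delta_0$ be the first basis vector of $H$. For $w\in B$, put $\hat w:=w-(1-\|w\|)\delta_0$. Projecting onto
$$C_1:=\{y\in H:y_0=-\tfrac12\},\quad\text{then onto}\quad C_2:=\{y\in H:y_0+\tfrac12\ge\|y-y_0\delta_0\|\},$$
sends $w$ to $\hat w/2$, whose norm lies in $[1/4,1/2]$.

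For $y\in H$, let $y\otimes y\in H$ have coordinate $y_iy_j$ at the index $2^i(2j+1)$, and coordinate $0$ at the index $0$. Consider the closed convex set
$$C_3:=\{ye_1+ze_3:\ \langle z,v\otimes v\rangle\ge\langle y,v\rangle^2\text{ for all }v\in H\}.$$
On it $\|z\|\ge\|y\|^2$, with equality exactly when $z=y\otimes y$. Its nearest point to $\hat w/2$ is therefore $ye_1+(y\otimes y)e_3$, where $y$ is a positive multiple of $\hat w$ and $\|y\|+2\|y\|^3=\|\hat w\|/2$. In particular $\|y\|\ge1/12$. Projecting onto $C_4:=He_3$ leaves $(y\otimes y)e_3$.

Next we amplify this vector. For a unit vector $e$ in the span of $e_1$ and $e_2$, the plane spanned by $e$ and $e_3$ is Euclidean. Successive projections onto $m$ equally spaced lines of that plane send $e_3$ to $e$, or $e$ to $e_3$, up to the factor $\cos^m(\pi/2m)$, which tends to $1$. On the other hand, the nearest point to $(7,3,0)$ on the line $\mathbb R(8,1,0)$ is $(8,1,0)$, which has a larger norm.

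Thus some finite product of projections onto lines multiplies $e_3$ by a number greater than $1$. Repeating it, we find a product that sends $e_3$ to $Me_1$ with $M\ge288$. As the next sets $C_i$, take the subspaces $He$ corresponding to its lines $\mathbb Re$. Projections onto these act coordinatewise. Ending with $C_p:=2B$, we obtain
$$\Phi(w)=\hat w\otimes\hat w/\|\hat w\|^2\quad\text{for }w\in B.$$
This formula is unchanged if all the sets are intersected with a large ball, which we do.

Suppose that $(w^n)$ is a sequence as in the statement. Then $\|w^n\|\ge9/10$ for all $n$. Put $|y|_k:=(\sum_{i\le k}y_i^2)^{1/2}$. Since $2^i(2j+1)>\max\{i,j\}$, we have $|y\otimes y|_{k+1}\le|y|_k^2$.

Now $|w^n|_0=0$ for all $n$. If $|w^n|_k\le1/5$ for all $n$, then
$$|w^n|_{k+1}\le\frac1{10}+\frac{(1/5)^2+(1/10)^2}{(9/10)^2}\le\frac15\quad\text{for all }n.$$
By induction on $k$, $\|w^n\|\le1/5$, a contradiction. □

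**Theorem 6.1.** *On the space $X$ above, there are a convex lower semicontinuous function $f$, with $0\in\operatorname{dom}f$ and $\inf f=-\infty$, and a number $\varepsilon>0$, with the following property. No nonconstant absolutely continuous curve $u:[0,b]\to\operatorname{dom}f$, with $u(0)=0$ and $f\circ u$ nonincreasing, satisfies (2) almost everywhere on $\{u'\ne0\}$.*

*Proof.* **The function.** Cut $[1,2]$ into consecutive closed intervals $J_1,\dots,J_p$ of equal length, and let $I_i$ be the middle third of $J_i$. Let $R$ bound the norms of the points of the sets $C_i$. Put
$$L:=16p,\qquad a:=1/(7Lp),\qquad R':=2p(R+2),$$
and choose $r\in\,]0,1[$ with $(R'+2)r<a/(6p)$. For $(\tau,w)\in\mathbb R\times Y$, set
$$G_i(\tau,w):=\max\{d(w,rC_i),\,L\,d(\tau,I_i)\}-L(\tau-\max I_i).$$
These functions are convex, continuous and nonnegative. For $\tau\ge0$, let
$$f_0(\tau,w):=-2\sqrt\tau+a\sum_{n\ge0}\sum_{i=1}^p2^{-n/2}G_i(2^n\tau,2^nw).$$
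Define $f:=f_0$ on the cone $\Omega:=\{\|w\|\le\tau\}$, and $f:=+\infty$ elsewhere. Then $f$ is convex and lower semicontinuous, and $f(0)<+\infty$.

If $(\tau,w)\in\Omega$ and $\tau$ is not interior to $J_i$, then $L\,d(\tau,I_i)>\tau+1\ge d(w,rC_i)$. Near such a point, $G_i$ vanishes if $\tau$ is to the right of $I_i$. If $\tau$ is to the left, $G_i$ is an affine function of $\tau$ with slope $-2L$. Also, $G_i=0$ on $\{\tau\ge4,\ \|w\|\le2\tau\}$. Hence $\inf f=-\infty$, and the sum defining $f_0$ is locally finite near $\Omega\setminus\{0\}$.

**The steepest direction.** Let $(\tau,w)\in\Omega$ with $2^n\tau\in J_i$ for some $n\ge0$. Since $2Lpa\sum_{m\le n}2^{m/2}\le2^{n/2}$, the subgradient of $f_0$ of least norm at this point has the form
$$\xi^0=2^{n/2}(-c,\lambda\mu),\qquad c\in[\tfrac12,2],\quad\lambda\in[0,a],\quad\mu\in\partial d(\cdot,rC_i)(2^nw).$$
If $2^nw\in rC_i$, minimality gives $\lambda\mu=0$, and we put $\lambda:=0$ and $\nu:=0$. Otherwise, $\mu$ is the norming functional of the unit vector $\nu$ along $2^nw-P_{rC_i}(2^nw)$, and $\lambda=a$ if $2^n\tau\in I_i$.

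By reflexivity, the directional derivative of $f_0$ attains the value $-\|\xi^0\|$ on the unit sphere. By strict convexity, it does so in the direction $(c,-\lambda\nu)$. This direction belongs to the convex cone $\Omega$. Hence $|\nabla f|(\tau,w)=\|\xi^0\|$, while $\xi^0\in\partial f(\tau,w)$.

Suppose now that $u=(\tau,w)$ is a curve as in the statement. Restricting it, we may assume that $0<\tau\le1$ after the initial time. By (2),
$$-\langle\xi^0,u'\rangle\ge(1-\varepsilon)\|\xi^0\|\,\|u'\|\quad\text{almost everywhere}.$$
By uniform convexity, the direction of $u'$ is then uniformly close to that of $(c,-\lambda\nu)$. So, given $\varepsilon'\in\,]0,r]$, if $\varepsilon$ is small enough, $w$ is a Lipschitz function of $\tau$, with $w(0)=0$ and
$$\Big\|\frac{dw}{d\tau}+\frac\lambda c\,\nu\Big\|\le\varepsilon'\quad\text{almost everywhere}.\tag{11}$$

**The curve performs the projections.** For $n$ large, put $W(\tau):=2^nw(2^{-n}\tau)$. On $J_i=[\tau_-,\tau_+]$, let $D(\tau):=d(W(\tau),rC_i)$. By (11), almost everywhere,
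$$D'\le-\lambda/c+\varepsilon',\qquad\|W'\|\le\lambda/c+\varepsilon'.$$
Thus $D$ increases by at most $\varepsilon'$ on any subinterval of $J_i$, and
$$\|W(\tau_+)-W(\tau_-)\|\le D(\tau_-)+2\varepsilon'.\tag{12}$$
The first fact gives $\|W(\tau_+)\|\le\|W(\tau_-)\|+(R+2)r$. Summing over all earlier intervals and scales, we get $\|W(\tau_-)\|\le R'r$, whence $D(\tau_-)+\varepsilon'<a/(6p)$.

On $I_i$, which has length $1/(3p)$, we have $\lambda/c\ge a/2$ wherever $D>0$. So $D$ vanishes somewhere in $I_i$, and $D(\tau_+)\le\varepsilon'$. With (12) and uniform convexity, this shows that
$$\|W(\tau_+)-P_{rC_i}(W(\tau_-))\|\to0\quad\text{as }\varepsilon'\to0,$$
uniformly in $n$, $i$ and $u$.

Since $C_p=2B$, the point $2^nw(2^{-n})/r$ lies within $\varepsilon'/r$ of some $w^n\in B$. Nearest point maps in a uniformly convex space are uniformly continuous on bounded sets. For $\varepsilon'$ small enough, independently of $u$, we conclude that $\|w^n-\Phi(w^{n+1})\|\le1/10$ for all large $n$. This contradicts Proposition 6.1. □

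**Remark 6.1.** The map $w\mapsto\hat w$ is modeled on Kakutani's fixed point free map [12]. That nearest point maps can expand distances outside Hilbert spaces goes back to Phelps [18]. Sending approximate solutions to ever higher coordinates is the idea behind Godunov's counterexample to Peano's theorem [11]. The squaring $y\mapsto y\otimes y$ is added so that the obstruction withstands a fixed error at every scale.
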